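\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{aprop}{Proposition}
\renewcommand{\theaprop}{A.\arabic{aprop}}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ii}{\mathrm{i}}

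\title{Replicate thresholds for Gaussian concentration of the mean responses of black-box generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box generative model can be represented by the matrix of its average embedded responses to $m$ queries, each asked $r$ times. Concentration bounds for the \textit{Data Kernel Perspective Space embedding} have been derived by treating this matrix as strongly log-concave, on the grounds that it is nearly Gaussian for large $r$. We ask how large $r$ must be before every Lipschitz statistic of the matrix concentrates at the Gaussian scale. For arbitrary bounded responses, we show that the excess fluctuation has order at most $(m/r)^{1/4}$ in every response dimension, and that this is sharp. For a given embedding of the responses, the answer is arithmetic. If $K$ possible responses affinely span $\R^p$, the threshold is $r=m^{p/(K-1)}$, up to logarithms, for almost every embedding. It is never smaller, and it is $r=m$ for rational embeddings. We also find the threshold exponent without the restriction to finitely many responses, and derive bounds for kernel matrices and for statistics of the estimated perspectives.
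\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Large language models and other generative models are often accessible only through their responses. The Data Kernel Perspective Space (DKPS) of \citet{helm2024} compares such models by averaging their embedded responses to a list of queries, and applying multidimensional scaling to the distances between the resulting matrices. \citet{acharyya2024} prove consistency of this representation, and \citet{helm2026} use it to predict benchmark scores. Finite-sample bounds are given by \citet{acharyya2025}. They assume that the standardized matrix of mean responses has a strongly log-concave density, which lets them apply a theorem of \citet{amini2021} on Lipschitz kernel matrices. They motivate the assumption by the central limit theorem.

In this paper, we ask how many replicates that motivation requires. A model with finitely many possible responses has no density at any sample size. It may nevertheless have the property for which the assumption is made, namely that all Lipschitz statistics concentrate at the Gaussian scale. With $m$ queries and $r$ replicates, we obtain three answers.
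\begin{enumerate}
\item For arbitrary bounded responses, the largest standard deviation of a Lipschitz statistic exceeds its Gaussian value by $O((m/r)^{1/4})$. This is sharp, and free of the response dimension $p$.
\item For a fixed family of comparable response distributions, the threshold is $r=m^{b/(b+2)}$, where $b$ measures how fast the modulus of a characteristic function can return to one. Above this exponent, log-concavity holds after a vanishing perturbation. Below it, no bounded perturbation suffices.
\item With $K$ possible responses, the threshold is $m^{p/(K-1)}$ for almost every embedding. We find both the threshold and the size of the fluctuations below it up to logarithmic factors.
\end{enumerate}

On the mathematical side, our question belongs to the study of concentration in product spaces. Convex Lipschitz functions of bounded independent variables concentrate in a dimension-free way \citep{talagrand1995}. Without convexity, a function on the cube $\{0,1\}^m$ can fluctuate by $m^{1/4}$ \citep[Chapter 1]{ledoux1991}, and our lower bounds adapt that example. \citet{gozlan2015} show that dimension-free concentration for the powers of a fixed measure forces a Poincar\'e inequality, which a nondegenerate finitely supported measure cannot satisfy. \citet{houdre2008} obtain related bounds for infinitely divisible vectors with independent coordinates. When the coordinates are averages, the closest general results we know are the Wasserstein central limit theorems of \citet{zhai2018} and \citet{eldan2020}. These give an excess of order $\sqrt{mp/r}$ up to logarithms, and so cannot reach any threshold below $r=m$. The arithmetic condition we use is the weak Cram\'er condition of \citet{angst2017}. They, \citet{bobkov2018} and \citet{dolgopyat2023} relate Diophantine approximation to the accuracy of Edgeworth expansions in fixed dimension. We show that the exponent in this condition determines, in both directions, when concentration becomes dimension-free.

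Section~\ref{Subsec:Notations} fixes notation, Section~\ref{Sec:Background} motivates the question, and Section~\ref{Sec:Description} makes it precise. The results are stated in Section~\ref{Sec:Results}, illustrated in Section~\ref{Sec:Examples} and discussed in Section~\ref{Sec:Discussion}. Their proofs are in Section~\ref{Sec:Appendix}.

\subsection{Notations}
\label{Subsec:Notations}

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants of functions of matrices refer to $\|\cdot\|_F$. The centering matrix is $\mb H_n=\mb I_n-\mb 1_n\mb 1_n^T/n$, and $\succeq$ is the semidefinite order. For a random vector, $\|\mb z\|_{L^k}=(\E\|\mb z\|^k)^{1/k}$, and for a random matrix we use the Frobenius norm inside the expectation. Standard deviation is denoted by $\sd$. The distance from a number or a vector to the integer lattice is $\|\cdot\|_{\Z}$. The characteristic function of a distribution $G$ is $\hat G(\bs\theta)=\int e^{\ii\bs\theta^T\mb x}\,dG(\mb x)$. We use the convention $1/0=\infty$. Positive constants $c,C$ may change from line to line, and never depend on $n$, $m$ or $r$.

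\section{Background and Motivation}
\label{Sec:Background}

A generative model $f$ maps a query $q$ to a random response $f(q)$, and an embedding function $g$ maps the response to $\R^p$. Inference about $f$ is based on the averages of $r$ embedded responses to each of $m$ queries. Many useful statistics change by at most the DKPS dissimilarity when these averages change. The dissimilarity to the nearest member of a reference collection is one example. It is in general neither smooth nor convex.

If the averages were Gaussian, every such statistic would have standard deviation $O(1/\sqrt{mr})$. Queries and replicates would then be interchangeable. For discrete responses, each average has gaps in its support. The gaps shrink with $r$, but their effect accumulates over the $m$ queries. A central limit theorem for one query does not say which tendency prevails.

\section{Description of the mean responses and their spread}
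\label{Sec:Description}

We use the setting of \citet{acharyya2025}. There are models $f_1,\dots,f_n$ and queries $q_1,\dots,q_m$. For $k\in[r]$, the embedded response $\bs\xi_{ijk}=g(f_i(q_j)_k)$ has distribution $F_{ij}$ and covariance matrix $\bs\Sigma_{ij}$. Let $\bar{\mb X}_i\in\R^{m\times p}$ have rows $r^{-1}\sum_k\bs\xi_{ijk}$, and put $\bs\mu_i=\E\bar{\mb X}_i$. The sample and population dissimilarities are
\[
\mb D_{ii'}=\frac{\|\bar{\mb X}_i-\bar{\mb X}_{i'}\|_F}{\sqrt m},\qquad
\bs\Delta_{ii'}=\frac{\|\bs\mu_i-\bs\mu_{i'}\|_F}{\sqrt m}.
\]
Squaring entrywise and centering gives $\hat{\mb B}=-\frac12\mb H_n\mb D^{\circ2}\mb H_n$ and $\mb B=-\frac12\mb H_n\bs\Delta^{\circ2}\mb H_n$. The eigenvalues of $\mb B$ are $\lambda_1\ge\lambda_2\ge\cdots$. The columns of the matrix of estimated perspectives $\hat{\bs\psi}\in\R^{n\times d}$ are the $d$ leading unit eigenvectors of $\hat{\mb B}$, scaled by the square roots of their eigenvalues.

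Define
\[
\mb Z_i=\sqrt r\,(\bar{\mb X}_i-\bs\mu_i),\qquad
\sigma_i^2=\max_j\|\bs\Sigma_{ij}\|,\qquad
\Gamma=\max_{i,j}\operatorname{trace}(\bs\Sigma_{ij}).
\]
The \textit{spread} of a random vector or matrix $\mb Z$ is
\[
s(\mb Z)=\sup\{\sd\phi(\mb Z):\ \phi\text{ is $1$-Lipschitz}\}.
\]
Its square is the Euclidean version of the spread constant of \citet{alon1998}. The largest standard deviation among the statistics of Section~\ref{Sec:Background} is exactly $s(\mb Z_i)/\sqrt{mr}$. Linear functions give $s(\mb Z_i)\ge\sigma_i$, with equality for Gaussian responses.

We write $\mb Z\in\mathrm{LC}(\omega)$ if the vectorization of $\mb Z$, centered and whitened, has a density $e^{-U}$ on a convex set with $\nabla^2U\succeq\omega^{-2}\mb I$. This is the log-concavity condition in Assumption~1 of \citet{acharyya2025}. By Theorem~\ref{K:BL} in Section~\ref{Subsec:Known}, $\mb Z_i\in\mathrm{LC}(\omega)$ implies $s(\mb Z_i)\le\omega\sigma_i$. Our question is the following.
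\begin{quote}
\textit{How fast must $r$ grow with $m$ for $s(\mb Z_i)$ to stay bounded, or to approach $\sigma_i$?}
\end{quote}

When only one model is involved we drop the index $i$, and write $\mb z_j$ for the $j$-th row of $\mb Z$. Results for one model also apply, with $nm$ in place of $m$, to the matrix $\mb Z_{\rm all}$ obtained by stacking $\mb Z_1,\dots,\mb Z_n$.

\section{Theoretical results}
\label{Sec:Results}

We begin with bounds that hold for all bounded responses.

\begin{assumption}
\label{A:bounded}
The responses $\bs\xi_{ijk}$ are independent and lie in the unit ball of $\R^p$.
\end{assumption}

The radius is a choice of scale for $g$. No density is required.

\begin{theorem}
\label{T:uniform}
Suppose Assumption~\ref{A:bounded} holds.
\begin{enumerate}
\item[(a)] For all $m,r,p$,
\[
\sigma\le s(\mb Z)\le\sigma+\sqrt6\,\Big(\frac{\Gamma m}{r}\Big)^{1/4}.
\]
\item[(b)] For every $1$-Lipschitz $\phi$ and every $t>0$,
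\[
\PP\Big[\phi(\mb Z)-\E\phi(\mb Z)>t+\sqrt{2t}\,\Big(\frac mr\Big)^{1/4}\Big]\le e^{-t^2/2}.
\]
\item[(c)] For all $m,r,p$ and every $\Gamma\in[1/(mr),1]$, there is a model with at most $2p+1$ possible responses for which $\sigma^2=\Gamma/p$ and $s(\mb Z)\ge\frac18(\Gamma m/r)^{1/4}$.
\end{enumerate}
\end{theorem}

Thus $r=\Omega(m)$ is necessary and sufficient for the spread to be bounded uniformly over models. For comparison, a direct use of the Efron--Stein inequality gives $s(\mb Z)\le\sqrt{\Gamma m}$. Part (a) is a case of the following inequality, which needs only four moments.

\begin{proposition}
\label{P:sums}
Let $\bs\zeta_1,\dots,\bs\zeta_N$ be independent centered random vectors in a Euclidean space, with finite fourth moments, and let $\mb y$ be their sum. Then
\[
s(\mb y)\le\|\cov(\mb y)\|^{1/2}+\sqrt3\,\Big(\sum_{l=1}^N\E\|\bs\zeta_l\|^4\Big)^{1/4}.
\]
\end{proposition}

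The models in Theorem~\ref{T:uniform}(c) have responses on a lattice. To find the threshold for other models, we fix the response geometry while allowing the response probabilities to vary.

\begin{assumption}
\label{A:reference}
There are a distribution $F$ on the unit ball of $\R^p$ with nonsingular covariance, and a number $\rho\in(0,1]$, such that $\rho F\le F_{ij}\le\rho^{-1}F$ for all $i,j$. The objects $p$, $F$ and $\rho$ do not change with $n$, $m$ or $r$.
\end{assumption}

This holds for models that produce strings of bounded length over a fixed vocabulary by softmax sampling with uniformly bounded logits. There $F$ may be taken uniform on the embedded strings, and $p$ is the dimension of their affine span. Under Assumption~\ref{A:reference}, constants may depend on $F$ and $\rho$.

For $T\ge1$, define
\[
\delta(T)=\min_{1\le\|\bs\theta\|\le T}\big(1-|\hat F(\bs\theta)|^2\big).
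\]
This is small when the responses lie close to a family of equally spaced parallel hyperplanes, with spacing at least $2\pi/T$. The next theorem shows that this pattern survives averaging roughly when $r\delta(T)<1$.

\begin{theorem}
\label{T:criterion}
Suppose Assumptions~\ref{A:bounded} and~\ref{A:reference} hold.
\begin{enumerate}
\item[(a)] For every $A>0$ there are $C$ and $r_0$ with the following property. Let $r\ge r_0$, $1\le T\le r^A$ and $r\delta(T)\ge\log^2r$, and put $h=\log r/(T\sqrt r)$. Then, for every $m$,
\[
s(\mb Z)\le\sigma+Cr^{-1/3}+C(mh^2)^{1/4}.
\]
Moreover, $\mb Z$ can be coupled with some $\tilde{\mb Z}\in\mathrm{LC}(1+Cr^{-1/3})$ so that $\|\mb Z-\tilde{\mb Z}\|_{L^2}^2\le Cmh^2$.
\item[(b)] There is $c>0$ such that, for all $m$, $r$ and $T\ge1$,
\[
s(\mb Z)^2\ge c\min\Big\{\frac1T\sqrt{\frac mr},\ \frac1{r\delta(T)}\Big\}.
\]
If $F$ has finite support, the second entry may be replaced by $\exp\{c/(r\delta(T))\}$.
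\end{enumerate}
\end{theorem}

The two parts meet at a single exponent. Put
\[
b=\limsup_{T\to\infty}\frac{\log(1/\delta(T))}{\log T}\in[0,\infty],\qquad
\alpha_*=\frac b{b+2},
\]
with $\alpha_*=1$ when $b=\infty$.

\begin{corollary}
\label{C:exponent}
Suppose Assumptions~\ref{A:bounded} and~\ref{A:reference} hold, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$ and $r\ge m^\alpha$, then $s(\mb Z)-\sigma\to0$, and $\mb Z$ is within $L^2$ distance $o(1)$ of a member of $\mathrm{LC}(1+o(1))$.
\item[(b)] If $0<\alpha<\alpha_*$ and $r=\lceil m^\alpha\rceil$, then $s(\mb Z)$ is unbounded. So is the $L^2$ distance from $\mb Z$ to $\mathrm{LC}(\omega)$, for every fixed $\omega$.
\end{enumerate}
\end{corollary}

Our main result makes the threshold explicit for models with finitely many responses.

\begin{theorem}
\label{T:finite}
Suppose Assumptions~\ref{A:bounded} and~\ref{A:reference} hold, and the support of $F$ consists of $K$ points $\mb a_0,\dots,\mb a_{K-1}$, so that $K\ge p+1$. Put
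\[
\tau=\frac{m}{r^{(K-1)/p}}.
\]
\begin{enumerate}
\item[(a)] For every such set of points, whenever $\tau\ge2$,
\[
s(\mb Z)\ge c\,\tau^{1/4}(\log\tau)^{-(K-1-p)/(4p)}.
\]
\item[(b)] For Lebesgue almost every $(\mb a_0,\dots,\mb a_{K-1})$, there are $C$ and $r_0$ such that, for all $m$ and all $r\ge r_0$,
\[
s(\mb Z)\le\sigma+Cr^{-1/3}+C\,\tau^{1/4}(\log r)^{(K+2)/(2p)}.
\]
\item[(c)] If the points have rational coordinates, or if $K=p+1$, then $s(\mb Z)$ lies between two positive constant multiples of $1+(m/r)^{1/4}$.
\end{enumerate}
\end{theorem}

In particular, $r=o(m^{p/(K-1)})$ forces $s(\mb Z)\to\infty$ for every embedding. For almost every embedding, $m^{p/(K-1)}$ times a power of $\log m$ replicates already give $s(\mb Z)=\sigma+o(1)$.

We now return to a collection of $n$ models. Call a symmetric function $\kappa$ of two $m\times p$ matrices an \textit{admissible kernel} if $|\kappa(\mb A,\mb C)-\kappa(\mb A',\mb C)|\le\|\mb A-\mb A'\|_F/\sqrt m$ always holds. Let $\mb M=(\kappa(\bar{\mb X}_i,\bar{\mb X}_{i'}))_{i,i'=1}^n$. The spread is the quantity that must replace the log-concavity constant in the kernel bound of \citet{amini2021}.

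\begin{theorem}
\label{T:kernel}
Suppose Assumption~\ref{A:bounded} holds, and put $s=\max_is(\mb Z_i)$. Every admissible kernel satisfies
\[
\big(\E\|\mb M-\E\mb M\|^2\big)^{1/2}\le\frac{2ns}{\sqrt{mr}}.
\]
If $F_{ij}$ does not depend on $i$, the supremum of the left side over admissible kernels is at least $ns/\sqrt{mr}$. In all cases, with probability at least $1-e^{-n/2}$,
\[
\|\mb M-\E\mb M\|\le\frac n{\sqrt{mr}}\Big(4+8\Big(\frac mr\Big)^{1/4}\Big).
\]
\end{theorem}

So the rate $n/\sqrt{mr}$ fails for general Lipschitz kernels below the threshold. This does not contradict Theorem~1 of \citet{acharyya2025}, which concerns the linear kernel. For that kernel, a routine argument recovers their dependence on $n$, $m$ and $r$ from boundedness alone.

\begin{proposition}
\label{P:linear}
Under Assumption~\ref{A:bounded}, $\|\hat{\mb B}-\mb B\|\le 11n/\sqrt{mr}+\Gamma/r$ with probability at least $1-2e^{-n}$.
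\end{proposition}

The effect of discreteness returns when a statistic is computed from all $n$ estimated perspectives. Call $\Phi:\R^{n\times d}\to\R$ a \textit{configuration statistic} if it is $1$-Lipschitz and invariant under right multiplication by orthogonal matrices. Examples are the square root of the optimal $k$-means cost, and the Procrustes distance to a set of reference configurations.

\begin{theorem}
\label{T:perspectives}
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{A:bounded} holds, $\operatorname{rank}(\mb B)=d$, and $11n/\sqrt{mr}+\Gamma/r\le\lambda_d/5$. For every configuration statistic $\Phi$ there is a nonrandom $\Phi_0$ such that, for all $t>0$,
\begin{align*}
\PP\Big[\sqrt{mr}\,|\Phi(\hat{\bs\psi})-\Phi_0|>2t+\sqrt{8t}\,\Big(\frac{nm}r\Big)^{1/4}\Big]&\le2e^{-t^2/2}+2e^{-n},\\
\PP\Big[\sqrt{mr}\,|\Phi(\hat{\bs\psi})-\Phi_0|>2t\,s(\mb Z_{\rm all})\Big]&\le t^{-2}+2e^{-n}.
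\end{align*}
\item[(b)] Let $m=p=d=1$ and let $n$ be a multiple of four. Let the responses be $\pm1$, with mean $1/2$ for half of the models and $-1/2$ for the others. For every $r$ there is a configuration statistic $\Phi$ such that, for every $\Phi_0\in\R$,
\[
\PP\Big[\sqrt r\,|\Phi(\hat{\bs\psi})-\Phi_0|\ge c\Big(\frac nr\Big)^{1/4}\Big]\ge c,
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Consider the regime with $m$ fixed and $n$ growing, under the conditions of part (a). Then $r=\Omega(n)$ replicates make every configuration statistic concentrate at the scale $r^{-1/2}$, and part (b) shows that fewer do not suffice in general. In the setting of Theorem~\ref{T:finite}(b), $n^{p/(K-1)}$ times a power of $\log n$ replicates suffice.

\section{Examples}
\label{Sec:Examples}

The examples in this section are exact calculations; no simulations are reported.

\subsection{Three possible responses}

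Let $p=1$, and embed three responses as $0$, $a$ and $1$, where $0<a<1$. By Lemma~\ref{L:fourier}(a), $1-|\hat F(2\pi w)|^2$ is comparable to $\|w\|_\Z^2+\|aw\|_\Z^2$. If $k$ is the integer nearest to $w$, then $\|ka\|_\Z\le\|w\|_\Z+\|aw\|_\Z$. Hence, for $T\ge2\pi$,
\[
c\min_{1\le k\le T}\|ka\|_\Z^2\le\delta(T)\le C\min_{1\le k\le T/(2\pi)}\|ka\|_\Z^2.
\]
For irrational $a$ with irrationality exponent $\operatorname{irr}(a)$, this gives $b=2(\operatorname{irr}(a)-1)$. The resulting thresholds are in Table~\ref{Tab:three}. An arbitrarily small change of the embedding can move the exponent from $1/2$ to $1$.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Position $a$ of the middle response & Threshold exponent $\alpha_*$\\
\midrule
rational & $1$\\
irrational & $1-1/\operatorname{irr}(a)$\\
$1/\sqrt2$, or almost every $a$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Threshold exponents for responses embedded as $0$, $a$ and $1$.}
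\label{Tab:three}
\end{table}

\subsection{Gaussian concentration without Gaussian approximation}

Let every $F_j$ be uniform on $\{0,1/\sqrt2,1\}$. Its third central moment $\mu_3$ is nonzero. Let $y_j$ be centered Gaussian with the variance of $z_j$. In any coupling,
\[
\frac{|\mu_3|}{\sqrt r}=|\E(z_j^3-y_j^3)|\le\|z_j-y_j\|_{L^2}\,\|z_j^2+z_jy_j+y_j^2\|_{L^2}\le C\|z_j-y_j\|_{L^2}.
\]
So $\mb Z$ is at $L^2$ distance at least $c\sqrt{m/r}$ from the Gaussian with its mean and covariance. For $r=\lceil m^{3/4}\rceil$ this distance diverges, while $s(\mb Z)\to\sigma$ by Corollary~\ref{C:exponent}.

\section{Discussion}
\label{Sec:Discussion}

Strong log-concavity is a valid approximation for the mean responses once $r$ exceeds a power of $m$, and we have identified that power. It is set by the gaps in the support of the averaged responses. Gaussian approximation must also remove their skewness, and can therefore need far more replicates. Below the threshold, queries and replicates are not interchangeable. The worst standard deviation of a statistic that is Lipschitz in the DKPS dissimilarity has order
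\[
(mr)^{-1/2}+m^{-1/4}r^{-3/4}.
\]

The bounds of Theorems~\ref{T:uniform}, \ref{T:kernel} and~\ref{T:perspectives}(a) have explicit constants. Those of Theorems~\ref{T:criterion} and~\ref{T:finite} depend on $F$ and $\rho$, and may be very poor for a language model with many improbable responses. An embedding stored in finite precision is also rational, so it falls under Theorem~\ref{T:finite}(c) in the limit. At a given sample size, the relevant quantity is $\delta(T)$ for $T$ near $\sqrt{m/r}$.

We have not closed the logarithmic gap in Theorem~\ref{T:finite}, and we prove sharpness in Theorem~\ref{T:perspectives} only for $m=1$. It would also be useful to have a version of Theorem~\ref{T:criterion} in which $p$ and $K$ grow with $m$.

\begin{thebibliography}{99}

\bibitem[Acharyya et~al.(2024)]{acharyya2024}
A.~Acharyya, M.~W. Trosset, C.~E. Priebe and H.~S. Helm.
Consistent estimation of generative model representations in the data kernel perspective space.
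arXiv:2409.17308, 2024.

\bibitem[Acharyya et~al.(2025)]{acharyya2025}
A.~Acharyya, J.~Agterberg, Y.~Park and C.~E. Priebe.
Concentration bounds on response-based vector embeddings of black-box generative models.
arXiv:2511.08307, 2025.

\bibitem[Alon et~al.(1998)]{alon1998}
N.~Alon, R.~Boppana and J.~Spencer.
An asymptotic isoperimetric inequality.
\emph{Geometric and Functional Analysis}, 8, 1998.

\bibitem[Amini and Razaee(2021)]{amini2021}
A.~A. Amini and Z.~S. Razaee.
Concentration of kernel matrices with application to kernel spectral clustering.
\emph{Annals of Statistics}, 49, 2021.

\bibitem[Angst and Poly(2017)]{angst2017}
J.~Angst and G.~Poly.
A weak Cram\'er condition and application to Edgeworth expansions.
\emph{Electronic Journal of Probability}, 22, 2017.

\bibitem[Bobkov(2018)]{bobkov2018}
S.~G. Bobkov.
Central limit theorem and Diophantine approximations.
\emph{Journal of Theoretical Probability}, 31, 2018.

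\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22, 1976.

\bibitem[Dolgopyat and Fernando(2023)]{dolgopyat2023}
D.~Dolgopyat and K.~Fernando.
An error term in the central limit theorem for sums of discrete random variables.
\emph{International Mathematics Research Notices}, 2023.

\bibitem[Eldan et~al.(2020)]{eldan2020}
R.~Eldan, D.~Mikulincer and A.~Zhai.
The CLT in high dimensions: quantitative bounds via martingale embedding.
\emph{Annals of Probability}, 48, 2020.

\bibitem[Gozlan et~al.(2015)]{gozlan2015}
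N.~Gozlan, C.~Roberto and P.-M. Samson.
From dimension free concentration to the Poincar\'e inequality.
\emph{Calculus of Variations and Partial Differential Equations}, 52, 2015.

\bibitem[Helm et~al.(2024)]{helm2024}
H.~Helm, B.~Duderstadt, Y.~Park and C.~E. Priebe.
Tracking the perspectives of interacting language models.
In \emph{Proceedings of EMNLP}, 2024.

\bibitem[Helm et~al.(2026)]{helm2026}
H.~Helm, B.~Johnson and C.~E. Priebe.
Query-efficient model evaluation using cached responses.
arXiv:2605.07096, 2026.

\bibitem[Houdr\'e et~al.(2008)]{houdre2008}
C.~Houdr\'e, P.~Marchal and P.~Reynaud-Bouret.
Concentration for norms of infinitely divisible vectors with independent components.
\emph{Bernoulli}, 14, 2008.

\bibitem[Lasry and Lions(1986)]{lasry1986}
J.-M. Lasry and P.-L. Lions.
A remark on regularization in Hilbert spaces.
\emph{Israel Journal of Mathematics}, 55, 1986.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
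M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Marton(1986)]{marton1986}
K.~Marton.
A simple proof of the blowing-up lemma.
\emph{IEEE Transactions on Information Theory}, 32, 1986.

\bibitem[Talagrand(1995)]{talagrand1995}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

\bibitem[Zhai(2018)]{zhai2018}
A.~Zhai.
A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate.
\emph{Probability Theory and Related Fields}, 170, 2018.

\end{thebibliography}

\section{Appendix}
\label{Sec:Appendix}

Section~\ref{Subsec:Main} proves the results of Section~\ref{Sec:Results}. It relies on two supporting propositions, proved in Section~\ref{Subsec:Supporting}, and three lemmas, proved in Section~\ref{Subsec:Lemmas}. Quoted results are stated in Section~\ref{Subsec:Known}.

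\subsection{Proofs of presented results}
\label{Subsec:Main}

\noindent\textbf{Proof of Proposition~\ref{P:sums}.}
Put $\beta^2=\sum_l\E\|\bs\zeta_l\|^4$, which we may assume positive. Let $\phi$ be $1$-Lipschitz, and let $u$ be its regularization from Lemma~\ref{L:smooth} with parameter $\varepsilon$. Since $\mb y-\bs\zeta_l$ does not involve $\bs\zeta_l$, Theorem~\ref{K:ES} gives
\[
\Var u(\mb y)\le\sum_l\E\big(u(\mb y)-u(\mb y-\bs\zeta_l)\big)^2.
\]
The $l$-th difference equals $\nabla u(\mb y-\bs\zeta_l)^T\bs\zeta_l$ up to an error of at most $\|\bs\zeta_l\|^2/(2\varepsilon)$.

Let $\bs\zeta_l'$ be a copy of $\bs\zeta_l$ independent of all the summands. Then $\nabla u(\mb y-\bs\zeta_l)^T\bs\zeta_l$ has the same law as $\nabla u(\mb y-\bs\zeta_l)^T\bs\zeta_l'$. The latter differs from $\nabla u(\mb y)^T\bs\zeta_l'$ by at most $\|\bs\zeta_l\|\|\bs\zeta_l'\|/\varepsilon$. We have $\E\|\bs\zeta_l\|^2\|\bs\zeta_l'\|^2\le\E\|\bs\zeta_l\|^4$ and
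\[
\sum_l\E\big(\nabla u(\mb y)^T\bs\zeta_l'\big)^2=\E\big[\nabla u(\mb y)^T\cov(\mb y)\nabla u(\mb y)\big]\le\|\cov(\mb y)\|.
\]
Two applications of Minkowski's inequality now give $\sd u(\mb y)\le\|\cov(\mb y)\|^{1/2}+3\beta/(2\varepsilon)$. As $\phi-u$ takes values in $[0,\varepsilon]$, we have $\sd\phi(\mb y)\le\sd u(\mb y)+\varepsilon/2$. Take $\varepsilon=\sqrt{3\beta}$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{T:uniform}.}
(a) The matrix $\mb Z$ is a sum of $mr$ independent matrices, each with the single nonzero row $(\bs\xi_{jk}-\E\bs\xi_{jk})/\sqrt r$. Its covariance is block diagonal with norm $\sigma^2$. Since $\|\bs\xi_{jk}-\E\bs\xi_{jk}\|\le2$, each summand has fourth moment at most $4\Gamma/r^2$. Apply Proposition~\ref{P:sums}.

(b) We use the sequential coupling of \citet{marton1986}, and split the displacement into a drift and a martingale. Number the responses $\bs\xi_1,\dots,\bs\xi_{mr}$, with laws $P_l$. Fix $y>0$ such that the event $\{\phi(\mb Z)-\E\phi(\mb Z)>y\}$ has probability $e^{-H}>0$. Let $Q$ be the law of the responses conditioned on this event. Its relative entropy with respect to $\bigotimes_lP_l$ is $H$.

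Construct pairs $(\bs\xi_l,\bs\xi_l')$ in order. Given the earlier pairs, let $Q_l$ be the conditional law under $Q$ of the $l$-th response given $\bs\xi_1',\dots,\bs\xi_{l-1}'$, and draw $(\bs\xi_l,\bs\xi_l')$ from a maximal coupling of $P_l$ and $Q_l$. The two sequences have laws $\bigotimes_lP_l$ and $Q$. Let $\pi_l$ be the conditional probability that $\bs\xi_l\ne\bs\xi_l'$. Theorem~\ref{K:Pinsker} gives $\sum_l\E\pi_l^2\le H/2$.

Let $\mb d_l$ be the conditional mean of $\bs\xi_l'-\bs\xi_l$, so that $\|\mb d_l\|\le2\pi_l$. Form $\mb Z$ and $\mb Z'$ from the two sequences, with the same centering $\bs\mu$. Write $\mb Z'-\mb Z=\mb A+\mb N$, where the $j$-th row of $\mb A$ is $r^{-1/2}$ times the sum of the $r$ vectors $\mb d_l$ belonging to query $j$. By Cauchy--Schwarz within each row,
\[
\E\|\mb A\|_F^2\le\sum_l\E\|\mb d_l\|^2\le2H.
\]
The matrix $\mb N$ is a sum of martingale differences, so
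\[
\E\|\mb N\|_F^2\le\frac1r\sum_l\E\|\bs\xi_l'-\bs\xi_l\|^2\le\frac4r\sum_l\E\pi_l\le\frac4r\sqrt{\frac{mrH}2}=\sqrt{\frac{8mH}r}.
\]
Therefore $y<\E\phi(\mb Z')-\E\phi(\mb Z)\le\sqrt{2H}+(8mH/r)^{1/4}$. For $y=t+\sqrt{2t}\,(m/r)^{1/4}$, this forces $H>t^2/2$.

(c) Let each response be one of the $2p$ signed coordinate vectors, each with probability $\Gamma/(2p)$, and be $\mb 0$ otherwise. Then $\bs\Sigma_j=(\Gamma/p)\mb I_p$ and $\sqrt r\,\mb Z$ has integer entries. Their sum $Y$ is a sum of independent centered variables bounded by one, and has variance $v=\Gamma mr\ge1$. Lemma~\ref{L:lattice} gives $\E|Y|\ge\sqrt v/2$ and $s(\sqrt r\,\mb Z)^2\ge\sqrt v/64$. Divide by $r$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{T:criterion}.}
(a) Apply Proposition~\ref{P:approx} independently to each row, and let $\tilde{\mb Z}$ have rows $\tilde{\mb z}_j$. Then $\|\mb Z-\tilde{\mb Z}\|_{L^2}^2\le Cmh^2$ and $\|\cov(\tilde{\mb z}_j)-\bs\Sigma_j\|\le Ch$. Since $\bs\Sigma_j\succeq c\mb I$ and $h\le Cr^{-1/3}$, the Hessian bound in that proposition gives $\tilde{\mb Z}\in\mathrm{LC}(1+Cr^{-1/3})$.

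For the spread, first consider one row. Let $v:\R^p\to\R$ have a $(1/\varepsilon)$-Lipschitz gradient, and put $G=\|\nabla v(\mb z_j)\|_{L^2}$. By Theorem~\ref{K:BL},
\[
\sd v(\tilde{\mb z}_j)\le(\sigma+Cr^{-1/3})\|\nabla v(\tilde{\mb z}_j)\|_{L^2}\le(\sigma+Cr^{-1/3})(G+Ch/\varepsilon).
\]
Comparing $\nabla v(\mb z_j)$ with $\nabla v(\mb 0)$ gives
\[
\|\nabla v(\mb z_j)\|_{L^4}\le G+(\|\mb z_j\|_{L^2}+\|\mb z_j\|_{L^4})/\varepsilon\le G+C/\varepsilon.
\]
Taylor's formula and H\"older's inequality then give
\[
\|v(\tilde{\mb z}_j)-v(\mb z_j)\|_{L^2}\le Ch(G+C/\varepsilon)+Ch^2/\varepsilon.
\]
Adding the two bounds, we obtain
\begin{equation}
\label{E:row}
\sd v(\mb z_j)\le(\sigma+Cr^{-1/3})\,\|\nabla v(\mb z_j)\|_{L^2}+Ch/\varepsilon.
\end{equation}

Now let $\phi$ be $1$-Lipschitz on $\R^{m\times p}$, and let $u$ be its regularization from Lemma~\ref{L:smooth}. Apply \eqref{E:row} to $u$ as a function of its $j$-th row, with the other rows fixed. The squared norms of the $m$ partial gradients sum to at most one. Theorem~\ref{K:ES} and Minkowski's inequality therefore give
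\[
\sd\phi(\mb Z)\le\sd u(\mb Z)+\frac\varepsilon2\le\sigma+Cr^{-1/3}+\frac{Ch\sqrt m}\varepsilon+\frac\varepsilon2.
\]
Take $\varepsilon=(mh^2)^{1/4}$.

(b) Write $\delta=\delta(T)$. By Lemma~\ref{L:fourier}(b), $s(\mb Z)\ge\sigma\ge c$. So we may assume $r\delta\le\delta_0$, for a small constant $\delta_0\le1$ chosen below. Let $2\pi\mb w$ attain the minimum defining $\delta$. By Lemma~\ref{L:fourier}(a) and Fubini's theorem, some point $\mb a$ satisfies $\int\|\mb w^T(\mb x-\mb a)\|_\Z^2\,dF(\mb x)\le\delta/8$. Decompose
\[
\mb w^T(\mb x-\mb a)=I(\mb x)+e(\mb x),\qquad I(\mb x)\in\Z,\quad|e(\mb x)|\le\tfrac12.
\]
Then $\int e^2\,dF_j\le C\delta$. Define
\[
N_j=\sum_{k=1}^rI(\bs\xi_{jk}),\qquad
E_j=\sum_{k=1}^r\big(e(\bs\xi_{jk})-\E e(\bs\xi_{jk})\big),
\]
so that $\sqrt r\,\mb w^T\mb z_j+\E N_j=N_j+E_j$.

Let $R:\R\to\R$ equal $k$ on $[k-\frac14,k+\frac14]$ for every integer $k$, and be linear between these intervals. It is $2$-Lipschitz, and $R(N_j+E_j)=N_j+R(E_j)$. Put $\eta=\max_j\E R(E_j)^2$. Then
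\begin{equation}
\label{E:eta}
\eta\le4\max_j\E\big[E_j^2\,\mathbb I(|E_j|>\tfrac14)\big]\le Cr\delta.
\end{equation}
If $F$ has finite support, then $e^2\le C\delta$ on the support. Theorem~\ref{K:McD} then gives $\PP[|E_j|>y]\le2\exp\{-cy^2/(r\delta)\}$, and \eqref{E:eta} improves to $\eta\le C\exp\{-c/(r\delta)\}$.

Recall that $\|\mb w\|\ge1/(2\pi)$. For $\delta_0$ small enough,
\[
\sd I(\bs\xi_{jk})\ge c\|\mb w\|-C\sqrt\delta\ge c'\|\mb w\|,\qquad
|I(\bs\xi_{jk})-\E I(\bs\xi_{jk})|\le2\|\mb w\|+1\le C\|\mb w\|.
\]
Put $h_0=1/(\sqrt r\|\mb w\|)$, so that $2\pi/(T\sqrt r)\le h_0\le2\pi$. For $l\in[m]$, Lemma~\ref{L:lattice} supplies a $1$-Lipschitz $\phi_0$ with
\[
\Var\phi_0(N_1,\dots,N_l)\ge c_1\|\mb w\|\sqrt{lr}=c_1\sqrt l/h_0.
\]
The function
\[
\phi(\mb Z)=\frac{h_0}2\,\phi_0\Big(\big(R(\sqrt r\,\mb w^T\mb z_j+\E N_j)\big)_{j=1}^l\Big)
\]
is $1$-Lipschitz, and the argument of $\phi_0$ is within $L^2$ distance $\sqrt{l\eta}$ of $(N_1,\dots,N_l)$. With $y=h_0\sqrt l$, it follows that
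\begin{equation}
\label{E:lower}
2s(\mb Z)\ge\sqrt{c_1y}-y\sqrt\eta.
\end{equation}

Let $y_*=\min\{h_0\sqrt m,\ c_1/(4\eta)\}$. If $y_*\ge h_0$, take $l=\lfloor(y_*/h_0)^2\rfloor$. Then $y_*/\sqrt2\le y\le y_*$, and \eqref{E:lower} gives $2s(\mb Z)\ge\sqrt{c_1y}/2$. Hence $s(\mb Z)^2\ge cy_*$. If $y_*<h_0\le2\pi$, the same conclusion follows from $s(\mb Z)\ge c$. The two bounds on $\eta$ give the two claims. \qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{C:exponent}.}
(a) If $b<\infty$, choose $b<b''<b'$ with $b'/(b'+2)<\alpha$, and take $T=r^{1/b'}$. For large $r$, we have $r\delta(T)\ge r^{1-b''/b'}\ge\log^2r$, and
\[
mh^2\le r^{1/\alpha-1-2/b'}\log^2r\to0.
\]
If $b=\infty$, then $\alpha>1$. Take $T=1$, for which $\delta(1)>0$ by Lemma~\ref{L:fourier}(c). Again $mh^2\to0$. In both cases Theorem~\ref{T:criterion}(a) applies.

(b) Choose $b'<b$ with $\alpha<b'/(b'+2)$, and a sequence $T\to\infty$ along which $\delta(T)\le T^{-b'}$. For $m=\lceil T^{b'+2}\rceil$, both $m/(rT^2)$ and $1/(r\delta(T))$ are at least $cT^{b'-\alpha(b'+2)}\to\infty$. Theorem~\ref{T:criterion}(b) gives $s(\mb Z)\to\infty$ along this sequence.

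Finally, suppose $\tilde{\mb Z}\in\mathrm{LC}(\omega)$ and $\|\mb Z-\tilde{\mb Z}\|_{L^2}=D$. The covariance of $\tilde{\mb Z}$ has norm at most $(\sigma+D)^2$. Thus $s(\mb Z)\le s(\tilde{\mb Z})+D\le\omega(\sigma+D)+D$, and $D$ is unbounded too. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{T:finite}.}
We begin with (c). In both cases there is $\mb w\ne\mb 0$ with $\mb w^T(\mb a_l-\mb a_0)\in\Z$ for all $l$. One of these integers is nonzero, so $\|\mb w\|\ge1/2$. Then $\delta(2\pi\|\mb w\|)=0$, and Theorem~\ref{T:criterion}(b) gives $s(\mb Z)^2\ge c\sqrt{m/r}$. Together with $s(\mb Z)\ge c$ and Theorem~\ref{T:uniform}(a), this proves (c). The same bounds prove (a) and (b) when $K=p+1$. From now on, let $\nu=K-1-p\ge1$.

(a) Take $T=(C_1r\log\tau)^{\nu/(2p)}$ with $C_1\ge2$, so that $T\ge1$. Proposition~\ref{P:arithmetic}(a) gives $r\delta(T)\le C/(C_1\log\tau)$. For $C_1$ large enough, $\exp\{c/(r\delta(T))\}\ge\sqrt\tau$. On the other hand,
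\[
\frac1T\sqrt{\frac mr}=\sqrt\tau\,(C_1\log\tau)^{-\nu/(2p)}\le\sqrt\tau.
\]
The finite-support form of Theorem~\ref{T:criterion}(b) proves the claim.

(b) Take $T=r^{\nu/(2p)}(\log r)^{-(\nu+3)/p}$, which is at least one for large $r$. For almost every set of points, Proposition~\ref{P:arithmetic}(b) gives $r\delta(T)\ge c(\log r)^{2+2/\nu}$. This exceeds $\log^2r$ for large $r$. Theorem~\ref{T:criterion}(a) applies with $mh^2=\tau(\log r)^{2(K+2)/p}$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{T:kernel}.}
A diagonal entry of $\mb M$ has variance at most $4s^2/(mr)$. By Theorem~\ref{K:ES}, any other entry has variance at most $2s^2/(mr)$. Bounding the spectral norm by the Frobenius norm gives the first claim.

For the second, take $\kappa(\mb A,\mb C)=u(\mb A)+u(\mb C)$, where $u$ is $m^{-1/2}$-Lipschitz. Let $\mb y$ have entries $u(\bar{\mb X}_i)-\E u(\bar{\mb X}_i)$. Then $\mb M-\E\mb M=\mb y\mb 1_n^T+\mb 1_n\mb y^T$ has norm $|\mb 1_n^T\mb y|+\sqrt n\|\mb y\|$. So $\E\|\mb M-\E\mb M\|^2\ge n^2\Var u(\bar{\mb X}_1)$. Take the supremum over $u$.

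For the third, suppose each $\mb Z_i$ moves by a distance $d_i$. Then the entry $(i,i')$ of $\mb M$ moves by at most $(d_i+d_{i'})/\sqrt{mr}$. Hence $\|\mb M-\E\mb M\|$ is a $2\sqrt{n/(mr)}$-Lipschitz function of $\mb Z_{\rm all}$. Apply Theorem~\ref{T:uniform}(b) with $nm$ rows and $t=\sqrt n$. With probability at least $1-e^{-n/2}$,
\[
\|\mb M-\E\mb M\|\le\frac{2n}{\sqrt{mr}}\Big(s+1+\sqrt2\,\Big(\frac mr\Big)^{1/4}\Big).
\]
Finally, $s\le1+\sqrt6\,(m/r)^{1/4}$ and $2(\sqrt6+\sqrt2)<8$. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{P:linear}.}
Let $\mb X\in\R^{n\times mp}$ have the vectorizations of $\bar{\mb X}_i/\sqrt m$ as its rows. Then $\hat{\mb B}=\mb H_n\mb X\mb X^T\mb H_n$. By independence, $\E\hat{\mb B}-\mb B=\mb H_n\mb G\mb H_n$ for a diagonal $\mb G$ with entries in $[0,\Gamma/r]$.

Fix a unit vector $\mb v$, and put $\mb w=\mb H_n\mb v$. Then
\[
\mb v^T\hat{\mb B}\mb v=\frac1m\sum_{j=1}^m\Big\|\sum_{i=1}^nw_i(\bar{\mb X}_i)_{j\cdot}\Big\|^2,
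\]
and each norm is at most $\sqrt n$. Changing one response of model $i$ changes this quantity by at most $4\sqrt n|w_i|/(mr)$. The squares of these bounds sum to at most $16n/(mr)$. By Theorem~\ref{K:McD}, a deviation from the mean of more than $5.5n/\sqrt{mr}$ has probability at most $2e^{-3.7n}$.

The unit sphere has a $\frac14$-net of size at most $9^n$, and the norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net. A union bound completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{T:perspectives}.}
(a) Let $\mathcal G$ be the set of values of $\mb Z_{\rm all}$ for which $\|\hat{\mb B}-\mb B\|\le\lambda_d/5$. It has probability at least $1-2e^{-n}$ by Proposition~\ref{P:linear}. Put $a=\sqrt{\lambda_d/5}$, and let $\mb X$ be as in the preceding proof. On $\mathcal G$, Weyl's inequality shows that the first $d$ singular values of $\mb H_n\mb X$ are at least $2a$, and the others are at most $a$.

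Let $J$ be the odd function that vanishes on $[0,a]$, is the identity on $[2a,\infty)$, and is linear in between. It is $2$-Lipschitz. Applying $J$ to the singular values of $\mb H_n\mb X$ gives $\hat{\bs\psi}\mb V^T$, where $\mb V$ has $d$ orthonormal columns. For symmetric matrices with eigenpairs $(\alpha_k,\mb u_k)$ and $(\alpha_l',\mb u_l')$,
\[
\|J(\mb A)-J(\mb A')\|_F^2=\sum_{k,l}\big(J(\alpha_k)-J(\alpha_l')\big)^2(\mb u_k^T\mb u_l')^2\le4\|\mb A-\mb A'\|_F^2.
\]
Apply this to the symmetric dilations of $\mb H_n\mb X$ and $\mb H_n\mb X'$, for two points of $\mathcal G$. We obtain
\[
\min_{\mb W\in\mathcal O(d)}\|\hat{\bs\psi}\mb W-\hat{\bs\psi}'\|_F\le\|\hat{\bs\psi}\mb V^T-\hat{\bs\psi}'\mb V'^T\|_F\le\frac2{\sqrt{mr}}\|\mb Z_{\rm all}-\mb Z_{\rm all}'\|_F.
\]
The first inequality follows by expanding the squares, since the contraction $\mb V^T\mb V'$ is a convex combination of orthogonal matrices.

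Thus $\sqrt{mr}\,\Phi(\hat{\bs\psi})/2$ is $1$-Lipschitz on $\mathcal G$. Extend it to a $1$-Lipschitz function $\phi$ by Theorem~\ref{K:extension}, and put $\Phi_0=2\E\phi(\mb Z_{\rm all})/\sqrt{mr}$. The two bounds follow from Theorem~\ref{T:uniform}(b), applied to $\pm\phi$, and from Chebyshev's inequality.

(b) Here $\hat{\bs\psi}$ is the centered vector of sample means, up to sign. Number the models so that $2l-1$ and $2l$ have the same mean, and put
\[
N_l=\frac r2\,|\hat\psi_{2l-1}-\hat\psi_{2l}|,\qquad l=1,\dots,n/2.
\]
These are independent and identically distributed integers. Each is the absolute value of a sum of $r$ independent symmetric variables in $\{0,\pm1\}$ with variance $3/8$. The ratio $\Var(N_l)/r$ is positive for every $r$ and tends to $\frac38(1-2/\pi)$. Also $\E N_l^4\le3r^2$. So $Y=\sum_l(N_l-\E N_l)$ satisfies $cnr\le\E Y^2\le Cnr$ and $\E Y^4\le C(nr)^2$.

Let $\phi_0$ be given by Lemma~\ref{L:lattice}, and put $V=\phi_0(N_1,\dots,N_{n/2})$. Then $\Var V\ge c\sqrt{nr}$ and $\E V^4=\E Y^2/4\le Cnr$. Hence $\E(V-v)^4\le C\{\E(V-v)^2\}^2$ for every real $v$. The Paley--Zygmund inequality gives $\PP[|V-v|\ge c(nr)^{1/4}]\ge c$. The map $\hat{\bs\psi}\mapsto(N_l)_l$ is even and $r$-Lipschitz, so $\Phi=V/r$ is the required statistic. \qed

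\subsection{Proofs of supporting propositions}
\label{Subsec:Supporting}

The first proposition smooths one row at the scale $h$ and expands the resulting density. The Edgeworth calculation is classical, and its use under a weak Cram\'er condition follows \citet{angst2017}. What we need from it is that the expansion, taken to a high order and restricted to a ball, is strongly log-concave.

\begin{aprop}
\label{P:approx}
Under the hypotheses of Theorem~\ref{T:criterion}(a), each $\mb z_j$ can be coupled with a vector $\tilde{\mb z}_j$ so that $\|\mb z_j-\tilde{\mb z}_j\|_{L^4}\le Ch$. The vector $\tilde{\mb z}_j$ has a density $e^{-U}$ on the ball of radius $\log r$, with $\nabla^2U\succeq(1-r^{-1/3})\bs\Sigma_j^{-1}$.
\end{aprop}

\noindent\textbf{Proof.}
Write $\ell=\log r$ and $\bs\Sigma=\bs\Sigma_j$, and fix an integer $J>16A+8$. All constants below depend only on $F$, $\rho$ and $A$, and $r$ is large. Note that $r^{-A-1/2}\le h\le\ell/\sqrt r$ and $c\mb I\preceq\bs\Sigma\preceq\mb I$.

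Let $\mb y=\mb z_j+h\mb g$, where $\mb g$ is an independent standard Gaussian vector. Its characteristic function $\chi$ satisfies
\[
|\chi(\mb u)|=|\hat F_j(\mb u/\sqrt r)|^r\,e^{-h^2\|\mb u\|^2/2}.
\]

\textit{Large frequencies.} By Lemma~\ref{L:fourier}(b,c) and the hypothesis $r\delta(T)\ge\ell^2$,
\[
|\chi(\mb u)|\le
\begin{cases}
e^{-c\|\mb u\|^2},&\ell\le\|\mb u\|\le\sqrt r,\\
e^{-\rho^2\ell^2/2},&\sqrt r\le\|\mb u\|\le T\sqrt r,\\
e^{-h^2\|\mb u\|^2/2},&\|\mb u\|\ge T\sqrt r=\ell/h.
\end{cases}
\]
The integral over each region is at most $Cr^Ce^{-c\ell^2}$, which is $O(r^{-J/2})$.

\textit{Small frequencies.} Let $\bs\xi\sim F_j$. For a unit vector $\mb v$ and complex $|t|\le1/8$, we have $|\E e^{t\mb v^T(\bs\xi-\E\bs\xi)}-1|\le e^{1/4}-1<1/2$. By Cauchy's estimate, the cumulant generating function of $\bs\xi-\E\bs\xi$ is $\sum_{l\ge2}\mathcal K_l$, where $\mathcal K_l$ is a real homogeneous polynomial of degree $l$ and $|\mathcal K_l(\mb v)|\le(8\|\mb v\|)^l$ on $\R^p$. Here $\mathcal K_2(\mb v)=\mb v^T\bs\Sigma\mb v/2$. Define
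\[
Q(\mb v)=\frac{h^2}2\mb v^T\mb v+\sum_{l=3}^{J+2}r^{1-l/2}\mathcal K_l(\mb v),\qquad
S(\mb v)=\sum_{l=1}^J\frac{Q(\mb v)^l}{l!}.
\]
Both polynomials have bounded degree and real coefficients of size $O(r^{-1/2})$. For $\|\mb u\|\le\ell$, we have $|Q(\ii\mb u)|\le C\ell^3/\sqrt r$, and the omitted cumulants contribute at most $C\ell^{J+3}r^{-(J+1)/2}$. Therefore
\[
\chi(\mb u)=e^{-\mb u^T\bs\Sigma\mb u/2}\big(1+S(\ii\mb u)+O(r^{-J/2})\big),\qquad\|\mb u\|\le\ell.
\]

\textit{Inversion.} The integral of $|e^{-\mb u^T\bs\Sigma\mb u/2}(1+S(\ii\mb u))|$ over $\|\mb u\|>\ell$ is also $O(r^{-J/2})$. Let $\gamma$ be the density of $N(\mb 0,\bs\Sigma)$, and define $P$ by $S(-\nabla)\gamma=P\gamma$. Then $P$ is a real polynomial of bounded degree with coefficients $O(r^{-1/2})$. By Fourier inversion, the density of $\mb y$ is uniformly within $Cr^{-J/2}$ of $(1+P)\gamma$.

\textit{Log-concavity.} On the ball $\|\mb x\|\le\ell$, the polynomial $P$ and its first two derivatives are $O(\ell^Cr^{-1/2})$. So there $1+P>0$ and $\|\nabla^2\log(1+P)\|\le r^{-1/3}$. Let $e^{-U}$ be the restriction of $(1+P)\gamma$ to this ball, normalized to a probability density. Then
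\[
\nabla^2U\succeq\bs\Sigma^{-1}-r^{-1/3}\mb I\succeq(1-r^{-1/3})\bs\Sigma^{-1}.
\]

\textit{Coupling.} Theorem~\ref{K:McD}, applied to each coordinate of $\mb z_j$, gives $\PP[\|\mb y\|>\ell]\le Ce^{-c\ell^2}$. The total variation distance between the law of $\mb y$ and $e^{-U}$ is therefore at most $C\ell^pr^{-J/2}\le Ch^8$. Draw $\tilde{\mb z}_j$ from a maximal coupling with $\mb y$. Both vectors have bounded eighth moments, so H\"older's inequality gives
\[
\|\mb y-\tilde{\mb z}_j\|_{L^4}\le\|\mb y-\tilde{\mb z}_j\|_{L^8}\,\PP[\mb y\ne\tilde{\mb z}_j]^{1/8}\le Ch.
\]
Finally, $\|\mb y-\mb z_j\|_{L^4}\le Ch$. \qed

\bigskip
The second proposition translates two standard facts of Diophantine approximation into bounds on $\delta$. They are Dirichlet's principle and the convergence half of the Khintchine--Groshev theorem.

\begin{aprop}
\label{P:arithmetic}
Let $F$ be as in Theorem~\ref{T:finite}, with $\nu=K-1-p\ge1$.
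\begin{enumerate}
\item[(a)] For all $T\ge1$, $\delta(T)\le CT^{-2p/\nu}$.
\item[(b)] For almost every $(\mb a_0,\dots,\mb a_{K-1})$, there is $c>0$ such that $\delta(T)\ge c\{T^p\log^2(2T)\}^{-2/\nu}$ for all $T\ge1$.
\end{enumerate}
\end{aprop}

\noindent\textbf{Proof.}
Put $\mb v_l=\mb a_l-\mb a_0$, and number the points so that $\mb v_1,\dots,\mb v_p$ is a basis. Let $e(\mb w)=\max_l\|\mb w^T\mb v_l\|_\Z$. By Lemma~\ref{L:fourier}(a),
\[
c\,e(\mb w)^2\le1-|\hat F(2\pi\mb w)|^2\le C\,e(\mb w)^2.
\]

(a) Since $\delta\le1$, we may assume that $T$ is large. The lattice $\{\mb w:\mb w^T\mb v_l\in\Z\text{ for }l\le p\}$ has at least $cT^p$ points of norm at most $T/(4\pi)$. Map each to $(\mb w^T\mb v_l)_{l>p}$ in the torus $(\R/\Z)^\nu$. By the pigeonhole principle, two images are within $CT^{-p/\nu}$ of each other. The difference $\mb w$ of the two points has $e(\mb w)\le CT^{-p/\nu}$. It is a nonzero lattice point and $\|\mb v_l\|\le2$, so $\pi\le\|2\pi\mb w\|\le T$.

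(b) Let the rows of $\mb C\in\R^{\nu\times p}$ be the coordinates of $\mb v_{p+1},\dots,\mb v_{K-1}$ in the basis. Fix $\mb k\in\Z^p\setminus\{\mb 0\}$. If the entries of $\mb C$ are independent and uniform modulo one, then $\mb C\mb k$ is uniform on the torus. So $\|\mb C\mb k\|_\Z\le y$ has probability at most $(2y)^\nu$. The series $\sum_{\mb k}\|\mb k\|^{-p}\log^{-2}(2\|\mb k\|)$ converges. By the Borel--Cantelli lemma, almost every $\mb C$ admits $c>0$ such that
\begin{equation}
\label{E:dioph}
\|\mb C\mb k\|_\Z\ge c\,\{\|\mb k\|^p\log^2(2\|\mb k\|)\}^{-1/\nu}\qquad\text{for all }\mb k\ne\mb 0.
\end{equation}
By Fubini's theorem, \eqref{E:dioph} holds for almost every set of points.

Now let $1\le\|2\pi\mb w\|\le T$. Put $\mb x=(\mb w^T\mb v_l)_{l\le p}$, so that $(\mb w^T\mb v_l)_{l>p}=\mb C\mb x$. Let $\mb k$ be an integer vector nearest to $\mb x$. If $\mb k=\mb 0$, then $e(\mb w)\ge c\|\mb x\|\ge c'$. Otherwise $\|\mb k\|\le CT$ and
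\[
\|\mb C\mb k\|_\Z\le\|\mb C\mb x\|_\Z+\|\mb C\|\,\|\mb x-\mb k\|\le Ce(\mb w).
\]
The claim follows from \eqref{E:dioph}. \qed

\subsection{Proofs of Lemmas}
\label{Subsec:Lemmas}

The first lemma is the regularization of \citet{lasry1986}. We include a proof to fix the constants.

\begin{alemma}
\label{L:smooth}
Let $\phi$ be $1$-Lipschitz on a Euclidean space, and let $\varepsilon>0$. There is a differentiable $u$ such that $0\le\phi-u\le\varepsilon$, $\|\nabla u\|\le1$, and $\nabla u$ is $(1/\varepsilon)$-Lipschitz.
\end{alemma}

\noindent\textbf{Proof.}
Define
\[
v(\mb y)=\inf_{\mb w}\Big\{\phi(\mb w)+\frac{\|\mb y-\mb w\|^2}{4\varepsilon}\Big\},\qquad
u(\mb x)=\sup_{\mb y}\Big\{v(\mb y)-\frac{\|\mb x-\mb y\|^2}{2\varepsilon}\Big\}.
\]
Both operations preserve the Lipschitz bound. Since $t^2/(4\varepsilon)-t\ge-\varepsilon$, we have $u\ge v\ge\phi-\varepsilon$. Taking $\mb w=\mb x$ shows that $u\le\phi$.

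The function $u(\mb x)+\|\mb x\|^2/(2\varepsilon)$ is a supremum of affine functions, so it is convex. Similarly, $v(\mb y)-\|\mb y\|^2/(4\varepsilon)$ is concave. Hence
\[
u(\mb x)-\frac{\|\mb x\|^2}{2\varepsilon}=\sup_{\mb y}\Big\{v(\mb y)-\frac{\|\mb y\|^2}{4\varepsilon}-\frac{\|\mb y-2\mb x\|^2}{4\varepsilon}\Big\}
\]
is a partial supremum of a jointly concave function, and is concave. Every mollification of $u$ therefore has its Hessian between $-\mb I/\varepsilon$ and $\mb I/\varepsilon$. The Arzel\`a--Ascoli theorem, applied to the gradients of the mollifications, completes the proof. \qed

\begin{alemma}
\label{L:lattice}
Let $\mb x$ be a bounded random vector in $\Z^l$, and suppose $Y=\mb 1^T(\mb x-\E\mb x)$ has variance $v>0$. There is a $1$-Lipschitz $\phi_0:\R^l\to\R$ such that
\[
\phi_0(\mb x)=\operatorname{sign}(Y)\sqrt{|Y|/2},\qquad\Var\phi_0(\mb x)\ge\frac{\E|Y|}{32}.
\]
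Moreover, $\E|Y|\ge v^{3/2}/(\E Y^4)^{1/2}$. If $Y$ is a sum of independent centered variables bounded by $L$, then $\E|Y|\ge v/\sqrt{3v+L^2}$.
\end{alemma}

\noindent\textbf{Proof.}
Put $\varsigma(y)=\operatorname{sign}(y)\sqrt{|y|/2}$. For $y\ne y'$,
\[
\frac{(y-y')^2}{8(|y|+|y'|)}\le\big(\varsigma(y)-\varsigma(y')\big)^2\le|y-y'|.
\]
The left inequality follows from $\varsigma'(y)=(8|y|)^{-1/2}$, and the right one by considering the signs of $y$ and $y'$. Every integer vector $\mb k$ satisfies $|\mb 1^T\mb k|\le\|\mb k\|^2$. So $\mb k\mapsto\varsigma(\mb 1^T(\mb k-\E\mb x))$ is $1$-Lipschitz on $\Z^l$, and Theorem~\ref{K:extension} extends it to $\phi_0$.

Let $Y'$ be an independent copy of $Y$. Jensen's inequality gives $\E|Y-Y'|\ge\E|Y|$. By Cauchy--Schwarz,
\[
\Var\varsigma(Y)=\frac12\E\big(\varsigma(Y)-\varsigma(Y')\big)^2\ge\frac{(\E|Y-Y'|)^2}{16\,\E(|Y|+|Y'|)}\ge\frac{\E|Y|}{32}.
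\]
The last two claims follow from H\"older's inequality and from $\E Y^4\le3v^2+L^2v$. \qed

\begin{alemma}
\label{L:fourier}
Under Assumption~\ref{A:reference}, the following hold.
\begin{enumerate}
\item[(a)] The quantity $1-|\hat F(2\pi\mb w)|^2$ lies between $8$ and $2\pi^2$ times $\iint\|\mb w^T(\mb x-\mb x')\|_\Z^2\,dF(\mb x)\,dF(\mb x')$.
\item[(b)] $\bs\Sigma_j\succeq\rho\cov(F)$, and $1-|\hat F_j|^2\ge\rho^2(1-|\hat F|^2)$.
\item[(c)] $1-|\hat F(\bs\theta)|^2\ge c\|\bs\theta\|^2$ for $\|\bs\theta\|\le1$.
\end{enumerate}
\end{alemma}

\noindent\textbf{Proof.}
For every distribution $G$,
\[
1-|\hat G(\bs\theta)|^2=\iint\big(1-\cos\bs\theta^T(\mb x-\mb x')\big)\,dG(\mb x)\,dG(\mb x').
\]
Part (a) follows from $8\|y\|_\Z^2\le1-\cos2\pi y\le2\pi^2\|y\|_\Z^2$. Part (b) follows from $F_j\ge\rho F$, using this identity and the fact that a variance is the least mean square about a constant. In (c), $|\bs\theta^T(\mb x-\mb x')|\le2<\pi$. So (a) gives the lower bound $(4/\pi^2)\,\bs\theta^T\cov(F)\bs\theta$. \qed

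\subsection{Key results used from other papers}
\label{Subsec:Known}

Theorems~\ref{K:ES}, \ref{K:McD} and~\ref{K:Pinsker} can be found in \citet[Chapters 3, 4, 6 and 8]{boucheron2013}.

\begin{known}[Efron--Stein]
\label{K:ES}
Let $V$ be a square-integrable function of independent variables $X_1,\dots,X_N$. Then $\Var V\le\sum_l\E\Var(V\mid X_k,\,k\ne l)$. The $l$-th term is at most $\E(V-V_l)^2$ for any function $V_l$ of $(X_k)_{k\ne l}$.
\end{known}

\begin{known}[\citealp{brascamp1976}]
\label{K:BL}
Let $\mb z$ have a density $e^{-U}$ on a convex set, with $\nabla^2U\succeq a^{-2}\mb I$. Then $\sd v(\mb z)\le a\|\nabla v(\mb z)\|_{L^2}$ for every locally Lipschitz $v$ with $\E v(\mb z)^2<\infty$.
\end{known}

\begin{known}[Bounded differences]
\label{K:McD}
Let $V$ be a function of independent variables that changes by at most $c_l$ when the $l$-th variable changes. Then $\PP[|V-\E V|>y]\le2\exp(-2y^2/\sum_lc_l^2)$ for all $y>0$.
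\end{known}

\begin{known}[Maximal coupling, Pinsker's inequality and the chain rule]
\label{K:Pinsker}
Two laws $P$ and $Q$ on a Euclidean space can be coupled so as to disagree with probability equal to their total variation distance, which is at most $\sqrt{\mathrm{KL}(Q\|P)/2}$. If $P=\bigotimes_lP_l$, and $Q_l$ is the conditional law under $Q$ of the $l$-th coordinate given the earlier ones, then $\mathrm{KL}(Q\|P)=\sum_l\E_Q\mathrm{KL}(Q_l\|P_l)$.
\end{known}

\begin{known}[McShane extension]
\label{K:extension}
If $\phi$ is a real $1$-Lipschitz function on a nonempty subset $\mathcal G$ of a Euclidean space, then $\mb x\mapsto\inf_{\mb y\in\mathcal G}\{\phi(\mb y)+\|\mb x-\mb y\|\}$ is a $1$-Lipschitz extension of $\phi$.
\end{known}

\end{document}
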